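# Existence and Minimal Size of Exact Conic Reformulations for Risk Constraints with Moment and Unimodality Information

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Power system operators can limit the risk from uncertain renewable generation by bounding the Conditional Value-at-Risk (CVaR) of constraint violations over all α-unimodal distributions with a given mode and given nondegenerate first and second moments. We study when these constraints admit exact conic reformulations. For one affine constraint with k uncertain parameters and rational α = a/b, we construct an exact second-order cone (SOC) reformulation of size O(k + log(a+b)). If k ≥ 2, the mean differs from the mode, and a/b is in lowest terms, this order is optimal even among semidefinite programs (SDPs). Under the same conditions on k and the mean, no exact SDP exists for irrational α. We also prove that, for every α and k ≥ 6, the joint CVaR constraint on 166 or more rows has no exact SDP. The negative results concern reformulations in which all constraint coefficients may be design variables. We illustrate the exact bound on a reserve scheduling example.**

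## I. Introduction

Risk-constrained optimal power flow (RCOPF) uses CVaR [2] to limit how often and how severely forecast errors cause constraint violations. Since the error distribution is rarely known, one can impose the limit on a family of distributions. This gives a distributionally robust CVaR (DR-CVaR) constraint. When the family is specified by two moments, both individual and joint DR-CVaR constraints have exact SDP reformulations [3].

Li, Jiang, and Mathieu [1] added α-unimodality and derived one conservative and one relaxed SDP approximation (their Theorems 5.1 and 5.2). They left exact reformulations and joint constraints for future work. In [4], the closest earlier work, they described the individual constraint exactly by infinitely many SOC constraints, handled by separation. Ref. [5] develops finite approximations of the related chance constraint to avoid the cost of separation. Van Parys, Goulart, and Morari [6] gave exact convex reformulations of worst-case CVaR problems through Choquet theory and duality. For rational α = a/b, that route leads to nonnegativity of univariate polynomials, and hence to SDPs, but the degrees grow linearly in a+b. Sharp risk bounds for scalar unimodal losses without a prescribed mode location appear in [7], [8].

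In this paper, we prove three results for a known mode and nondegenerate moments.

1. For α = a/b, the individual constraint is equivalent to one SOC constraint of dimension k+1, linear equations, and O(log(a+b)) linear inequalities and three-dimensional SOC constraints (Theorem 5.1).
2. Suppose that k ≥ 2 and that the mean differs from the mode. Then the smallest exact SOC or SDP formulation has size Θ(k + log(a+b)) for α = a/b in lowest terms, and none exists for irrational α (Theorem 5.2).
3. For every α and k ≥ 6, joint constraints on at least 166 rows have no exact SDP formulation (Theorem 6.1). Hence, the joint reformulation of [3] has no general analogue under unimodality.

The first two results rest on a planar description of the worst-case CVaR. Given that description, Scheiderer's theorem on planar convex sets [9] would yield some SOC formulation for rational α. Our construction is explicit and attains the optimal order. The third result is a reduction to the theorem of Bodirsky, Kummer, and Thom on copositive matrices [10].

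Sections II and III introduce the model. Section IV evaluates the worst-case CVaR. Sections V and VI treat individual and joint constraints, Section VII gives an example, and Section VIII concludes.

## II. Risk-Constrained Optimal Power Flow

In the RCOPF model of [1], the design variable $x$ collects generator set points, reserve capacities, and participation factors $d\ge0$ with $\mathbf 1^Td=1$. Generator $i$ responds to the wind forecast errors $\xi\in\mathbb R^k$ by changing its output by $-d_i\mathbf 1^T\xi$. Under DC power flow, each line, generation, and reserve limit has the form

$$y_0(x)+y(x)^T\xi\le0,\tag{1}$$

with $y_0$ and $y$ affine. The cost is convex quadratic and the other constraints are linear. An SOC reformulation of the risk constraints therefore turns the whole problem into an SOC program. From now on, we treat $(y,y_0)$ as the variables.

## III. Distributionally Robust Risk Constraints

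### A. CVaR and the Ambiguity Set

Fix $\epsilon\in(0,1)$ and $\alpha>0$. We use the dual expression [2]

$$\mathrm{CVaR}_\epsilon(L)=\frac1\epsilon\max\{\mathbb E[\eta L]:0\le\eta\le1,\ \mathbb E\eta=\epsilon\}.\tag{2}$$

Let $U$ be uniform on $(0,1)$ and let $T=U^{1/\alpha}$. A distribution is α-unimodal with mode 0 if and only if it is the law of $TZ$ for some random vector $Z$ independent of $T$ [11]. Let $\mathcal P$ contain all such laws with $\mathbb E\xi=\mu$ and $\mathbb E\xi\xi^T=S$. Define

$$\gamma=\frac{\alpha}{\alpha+1},\qquad \Lambda=\left(\frac{\alpha(\alpha+2)}{(\alpha+1)^2}S-\mu\mu^T\right)^{1/2}.$$

The matrix under the root is positive semidefinite whenever $\mathcal P\neq\emptyset$. We assume throughout that the moments are *nondegenerate*, meaning $\Lambda\succ0$.

Call a random vector *isotropic* if it has mean zero and identity covariance. Since $\mathbb ET=\gamma$ and $\mathbb ET^2=\alpha/(\alpha+2)$, the set $\mathcal P$ consists of the laws of

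$$\xi=V(\mu+\Lambda W),\qquad V=T/\gamma,\tag{3}$$

with $W$ isotropic and independent of $T$.

*Lemma 3.1:* (Adapted from [12]) If $E\in\mathbb R^{k\times l}$ has orthonormal columns, then $E^TW$ ranges over exactly the isotropic laws on $\mathbb R^l$.

*Proof:* Clearly $E^TW$ is isotropic. Given an isotropic $W'$ in $\mathbb R^l$, take $W=EW'+(I-EE^T)G$, with $G$ an independent standard Gaussian vector. ■

### B. Conic Formulations

The DR-CVaR constraint on $J$ rows defines the set

$$\mathcal C_J=\Big\{(y_j,y_{0j})_{j\le J}:\ \sup_{\mathbb P\in\mathcal P}\mathrm{CVaR}_\epsilon\Big(\max_{j\le J}\,(y_{0j}+y_j^T\xi)\Big)\le0\Big\}.$$

The constraint studied in [1] is $\mathcal C_1$. It reads $y_0+\mathcal R(y)\le0$, where $\mathcal R(y)=\sup_{\mathbb P\in\mathcal P}\mathrm{CVaR}_\epsilon(y^T\xi)$.

*Definition 3.1:* A *conic formulation of size $n$* of a set is a description of it as $\{z:\exists\lambda\in\mathcal K,\ Ez+F\lambda=f\}$. Here $\mathcal K$ is a product of half-lines, second-order cones, and positive semidefinite cones of total dimension $n$. The coefficients may be arbitrary real numbers.

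Free auxiliary variables can be eliminated from the equations, so this definition covers every exact SOC or SDP reformulation.

## IV. The Worst-Case CVaR

In this section, we express $\mathcal R$ through one planar set that depends only on $\alpha$ and $\epsilon$. Let

$$\psi(d)=\frac{1-(1-d)^\gamma}{d}\quad(0<d\le1),\qquad\psi(0)=\gamma.$$

All Taylor coefficients of $\psi$ at zero are positive. Hence, $\psi$ is convex and $\psi'>0$ on $[0,1)$. Also, $\psi(1)=1$. For $0\le w\le u$, define

$$M(u,w)=\frac{u}{\psi(1-w/u)}=\frac{u-w}{1-(w/u)^\gamma},$$

extended by continuity. This function is increasing in $w$, with $M(u,0)=u$.

Let $\mathcal A$ be the set of $(u,v)\in\mathbb R^2$ for which some $w\ge0$ satisfies

$$u^2+v^2+w\le u,\qquad u^2\le\epsilon M(u,w),\qquad(1-u)^2\le(1-\epsilon)M(1-u,w).\tag{4}$$

These inequalities force $0<u<1$, and we may always take $w=u(1-u)-v^2$. The set $\mathcal A$ is compact and symmetric in $v$. It is convex because $u^2/M(u,w)=u\psi(1-w/u)$ is the perspective of a convex function.

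*Theorem 4.1:* For every $\alpha>0$,

$$\mathcal R(y)=\frac1\epsilon\max_{(u,v)\in\mathcal A}\big(u\,\mu^Ty+v\,\|\Lambda y\|\big).\tag{5}$$

*Proof:* Let $m=\mu^Ty$ and $s=\|\Lambda y\|$. By (2), (3), and Lemma 3.1, $\epsilon\mathcal R(y)$ is the supremum of $\mathbb E[\eta V(m+sW)]$ over scalar isotropic $W$ and feasible $\eta$.

Put $q=\mathbb E[\eta\mid W]$ and $h=\mathbb E[\eta V\mid W]$. The integrals of $V$ over its lower and upper tails of probability $q$ are $q^{1/\gamma}$ and $1-(1-q)^{1/\gamma}$. Thus, $h$ lies between these values, or equivalently

$$h\psi(h)\le q,\qquad(1-h)\psi(1-h)\le1-q.\tag{6}$$

Conversely, every pair $(q,h)\in[0,1]^2$ satisfying (6) is realized by a convex combination of the two tail indicators.

For the upper bound, let $u=\mathbb Eh$, $v=\sqrt{\operatorname{Var}h}$, and $w=\mathbb E[h(1-h)]$. Then $u^2+v^2+w=u$, and $0<u<1$ by (6). Jensen's inequality under the probability measure $(h/u)\,d\mathbb P$ gives

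$$\epsilon\ge\mathbb E[h\psi(h)]\ge u\psi(\mathbb Eh^2/u)=u^2/M(u,w).$$

The same argument for $1-h$ gives the last inequality in (4), so $(u,v)\in\mathcal A$. By Cauchy–Schwarz, the objective $mu+s\,\mathbb E[hW]$ is at most $mu+sv$.

For the lower bound, take $(u,v)\in\mathcal A$ with $v\ge0$. There are two cases.

1) If $u\ge\epsilon$, let $d=(u^2+v^2)/u\in[u,1]$. Let $h=d$ with probability $u/d$ and $h=0$ otherwise, and put $q=\epsilon h/u$. By (4), $u\psi(d)\le\epsilon$. Hence $d\psi(d)\le\epsilon d/u\le d^\gamma$, which gives (6).

2) If $u<\epsilon$, apply the same construction to $(1-h,1-q,1-u,1-\epsilon)$.

In both cases $\mathbb Eq=\epsilon$, $\mathbb Eh=u$, and $\operatorname{Var}h=v^2$. Take $W=(h-u)/v$, or any isotropic $W$ if $v=0$. The objective then equals $mu+sv$. ■

## V. SOC Reformulation

### A. An Exact Formulation of Logarithmic Size

Let $\alpha=a/b$ with positive integers $a,b$, and put $N=a+b$, so that $\gamma=a/N$. We build $M$ from three *basic operations*: the sum $x+z$, the parallel sum $xz/(x+z)$, and the geometric mean $\sqrt{xz}$. The doubling step below is in the spirit of Carlson's product formula for the logarithmic mean [13].

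*Lemma 5.1:* $M(u,w)$ can be computed from $u$ and $w$ by $O(\log N)$ basic operations and at most eight weighted means $x^{1-j/n}z^{j/n}$, with integers $0\le j\le n\le N$.

*Proof:* By continuity, we may assume positive inputs. For $t>0$, define

$$\Sigma_n(x,xt^n)=x(1+t+\dots+t^{n-1}),\qquad\Pi_n(x,z)=1/\Sigma_n(1/x,1/z).$$

Write $w=ut^N$. We have $\Pi_a(ut^a,u)=ut^a/(1+\dots+t^{a-1})$, and $\Pi_a(w,ut^b)$ is $t^b$ times this number. Therefore,

$$M(u,w)=u+ut^a\frac{1+\dots+t^{b-1}}{1+\dots+t^{a-1}}=u+\Sigma_b\big(\Pi_a(ut^a,u),\,\Pi_a(w,ut^b)\big).\tag{7}$$

The numbers $ut^a$ and $ut^b$ are weighted means of $u$ and $w$. It remains to compute $\Sigma_n$ with two weighted means and $O(\log(n+1))$ sums and geometric means. Replacing sums by parallel sums then computes $\Pi_n$.

Let $x_j=xt^j$. We claim that, for $1\le c\le2^l$, the sum $\sum_{0\le j<c}x_j$ can be obtained from $x_0$ and $x_{2^l}$ with $O(l)$ sums and geometric means. Put $c_i=2^i\lfloor c/2^i\rfloor$. Bisecting $[0,2^l]$ toward $c$ produces all the $x_{c_i}$ with at most $l$ geometric means.

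Let $A_i$ be the sum of $x_j$ over the multiples $j$ of $2^i$ in $[0,c_i)$, and let $B_i=t^{2^i}A_i$. Then $(A_l,B_l)$ equals $(0,0)$ or $(x_0,x_{2^l})$. With $\beta_i=1$ if $c_{i-1}>c_i$ and $\beta_i=0$ otherwise,

$$A_{i-1}=A_i+\sqrt{A_iB_i}+\beta_ix_{c_i},\qquad B_{i-1}=B_i+\sqrt{A_iB_i}+\beta_ix_{c_{i-1}}.$$

Terms that vanish identically are omitted. The desired sum is $A_0$, which proves the claim.

Finally, write $n=2^l+c$ with $0\le c<2^l$. Obtain $x_c$ and $x_{2^l}$ as weighted means of $x_0$ and $x_n$. Apply the claim to the first $c$ terms of $\Sigma_n$, if there are any, and to its last $2^l$ terms. ■

To convert this computation into constraints, assign a variable $g\ge0$ to each operation and bound it in terms of its input variables $x,z$:

- For a sum, impose $g\le x+z$.
- For a parallel sum, impose $g\le\min(x,z)$ and $g^2\le(x-g)(z-g)$.
- For a geometric mean, impose $g^2\le xz$.
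- For a weighted mean, impose $g^{2^l}\le x^{n-j}z^jg^{2^l-n}$, where $l=\lceil\log_2n\rceil$.

The last inequality is modeled by the standard binary tree of geometric means [14] (see [15] for sharper counts). If equal leaves are placed consecutively, at most two nodes per level have leaves of different kinds. Thus, $2l$ three-dimensional cones suffice.

All operations are nondecreasing, so the largest feasible output variable equals $M$. Insert two copies of this system into (4), and split the first inequality of (4) as $u^2\le g_0$, $v^2\le u-w-g_0$. Collecting $w$ and the other auxiliary variables in a vector $g$, we obtain

$$\mathcal A=\{(u,v):\exists g,\ e_0+ue_1+ve_2+Bg\in\mathcal K\},\tag{8}$$

where $\mathcal K$ is a product of $O(\log N)$ half-lines and three-dimensional second-order cones.

*Theorem 5.1:* For $\alpha=a/b$, the individual DR-CVaR constraint holds if and only if some $\lambda\in\mathcal K$ satisfies

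$$\epsilon y_0+e_0^T\lambda\le0,\qquad\mu^Ty+e_1^T\lambda=0,\qquad\|\Lambda y\|\le-e_2^T\lambda,\qquad B^T\lambda=0.\tag{9}$$

This formulation has size $O(k+\log(a+b))$, with an absolute constant.

*Proof:* At $(u,v,w)=(\epsilon,0,\epsilon(1-\epsilon)/2)$, all inequalities in (4) are strict and every operation has a positive value. Take $g_0$ slightly above $u^2$, and choose the operation variables successively, each slightly below its upper bound. This shows that (8) is strictly feasible. Since $\mathcal K$ is self-dual, conic duality [14] gives

$$\max_{\mathcal A}(mu+sv)=\min\{e_0^T\lambda:\lambda\in\mathcal K,\ e_1^T\lambda=-m,\ e_2^T\lambda=-s,\ B^T\lambda=0\},$$

with the minimum attained. The left side is nondecreasing in $s\ge0$ because $\mathcal A$ is symmetric in $v$. Theorem 4.1 now yields (9). ■

The construction also approximates any real $\alpha$. For $\gamma'\in(0,1)$, let $\mathcal R_{\gamma'}$ denote (5) with $\gamma'$ replacing $\gamma$ in $\mathcal A$, while $\Lambda$ stays fixed.

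*Corollary 5.1:* $\mathcal R_{\gamma'}$ is nonincreasing in $\gamma'$, and

$$|\mathcal R_{\gamma'}(y)-\mathcal R(y)|\le\frac2\epsilon\,\big|\log(\gamma'/\gamma)\big|\sqrt{y^TSy}.$$

For fixed $\alpha$ and $\epsilon$, rounding $\gamma$ down and up therefore gives conservative and relaxed SOC constraints of size $O(k+\log(1/\delta))$ with error at most $\delta\sqrt{y^TSy}$.

*Proof:* Monotonicity holds because $M$ is nonincreasing in $\gamma$. The proof of Theorem 4.1 shows that $\mathcal R_{1/p}(y)=\sup_W\mathrm{CVaR}_\epsilon(V_p(m+sW))$, where $V_p=pU^{p-1}$. We have $\mathbb E|\partial_pV_p|\le2/p$ and $\mathbb E|m+sW|\le\sqrt{y^TSy}$. By (2), CVaR is $1/\epsilon$-Lipschitz in $L^1$, so integrating in $p$ gives the bound. For the last claim, round $\gamma$ to multiples of $1/N$ with $N=O(1/\delta)$. ■

### B. Optimality of the Size

If $\mu=0$, then (5) is a multiple of $\|\Lambda y\|$. If $k=1$, it is piecewise linear. In all other cases, the order in Theorem 5.1 is optimal. The use of quantifier elimination to bound the size of conic formulations follows [16].

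*Theorem 5.2:* Let $k\ge2$ and $\mu\ne0$. If $\alpha$ is irrational, then $\mathcal C_1$ has no conic formulation. If $\alpha=a/b$ in lowest terms, every conic formulation of $\mathcal C_1$ has size $\Omega(k+\log(a+b))$, with an absolute constant.

*Proof:* Suppose that a formulation of size $n$ exists.

1) *Dimension.* Since $(\epsilon,\sqrt{\epsilon(1-\epsilon)})\in\mathcal A$, we have $\mathcal R(y)+\mathcal R(-y)>0$ for $y\ne0$. Thus, the full-dimensional closed convex cone $\mathcal C_1$ contains no line. The matrix $E$ in Definition 3.1 is then injective, so $(y,y_0)$ is an affine function of $\lambda$. Hence $n\ge k+1$.

2) *The boundary of $\mathcal A$.* Let $v=\rho(u)$ be its concave upper boundary. For $u\ge\epsilon$, the last inequality in (4) is redundant. Writing the smallest $w$ allowed by the second inequality as $ur$, we obtain

$$u=\frac{\epsilon}{\psi(1-r)}=\epsilon\,\frac{1-r}{1-r^\gamma},\qquad\rho(u)^2=u(1-u-r).\tag{10}$$

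As $\psi'>0$, the parameter $r\in(0,1)$ is a differentiable increasing function of $u$. Moreover, $u-\epsilon\sim\epsilon r^\gamma$ as $r\downarrow0$, so $r=o(u-\epsilon)$. The branch $u\le\epsilon$ is obtained by replacing $(u,\epsilon)$ with $(1-u,1-\epsilon)$. It follows that every point where $\rho>0$ is interior to the domain of $\rho$, and that $\rho$ is differentiable there, including at $u=\epsilon$.

Let $\theta=\|\Lambda^{-1}\mu\|>0$. A maximizer of $\rho$ has $\rho'=0$, so it does not maximize $\theta u/2+\rho(u)$. By concavity, the maximizers of $mu+v$ over $\mathcal A$ for $|m|<\theta$ therefore fill a nondegenerate arc. By the symmetry above, we may assume that this arc contains infinitely many points of the form (10).

3) *An upper bound on the degree.* Fix a two-dimensional subspace containing $\Lambda^{-2}\mu$. Let $\mathcal S$ be the set of $(y,y_0)\in\mathcal C_1$ with $y$ in this subspace, $\|\Lambda y\|=1$, and $|\mu^Ty|<\theta$. On $\mathcal S$, the value $\mu^Ty$ ranges over all of $(-\theta,\theta)$. Let $\Gamma$ be the set of $(u,v)$ such that

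$$u\,\mu^Ty+v+\epsilon y_0\le0$$

holds at every point of $\mathcal S$, with equality at some point. By (5), $\Gamma$ contains the arc. It has empty interior, since it contains at most one $v$ for each $u$.

The set $\Gamma$ is defined by the conjunction of one universal and one existential formula. Each has $O(n)$ variables and degree at most two, after semidefinite blocks are written as $GG^T$. Eliminating one block of $l$ quantified variables from a formula of degree two yields polynomials of degree $2^{O(l)}$, regardless of the coefficients and the number of input polynomials [17, Thm. 14.16].

Apply this to the two formulas separately. Since $\Gamma$ has empty interior, each of its points is a zero of one of the finitely many nonzero polynomials obtained. Thus, a nonzero polynomial $P(u,v)$ of degree $D\le2^{O(n)}$ vanishes at infinitely many points (10).

4) *A lower bound on the degree.* In $P(u,v)P(u,-v)$, substitute $v^2=u(1-u-r)$ and then $u=\epsilon(1-r)/(1-z)$. Multiply by $(1-z)^{2D}$. The result is a polynomial $\sum c_{ij}r^iz^j$ with $j\le2D$. It is nonzero because the image of each substitution has nonempty interior.

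The function $\sum c_{ij}r^{i+j\gamma}$ has infinitely many positive zeros. By Descartes' rule of signs for real exponents, two of its exponents must coincide. This is impossible for irrational $\gamma$. For $\gamma=a/N$ in lowest terms, it requires $2D\ge N$, so $n=\Omega(\log N)$. Together with step 1, this proves the theorem. ■

## VI. Joint Constraints

In this section, we show that rationality of $\alpha$ does not suffice for joint constraints.

*Theorem 6.1:* Let $k\ge6$ and $J\ge166$. For every $\alpha>0$, every $\epsilon\in(0,1)$, and all nondegenerate moments, $\mathcal C_J$ has no conic formulation.

A symmetric matrix $C$ is *copositive* if $v^TCv\ge0$ for all $v\ge0$, and *strictly copositive* if the inequality is strict for nonzero $v\ge0$. We use two known facts.

- The cone of $5\times5$ copositive matrices has no conic formulation [10].
- If a set has a conic formulation, so does its closure [18].

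The link to our problem is that averaging over $T$ turns a hinge function, near its kink, into a squared hinge. We first encode copositivity by squared hinges.

### A. Test Functions and Test Distributions

For $\zeta\in\mathbb R^4$, put $v_j=\zeta_j+3$ for $j=1,\dots,4$. Let $\sigma=v_1+\dots+v_4$, $v_0=1-\sigma$, and $v=(v_0,\dots,v_4)$. Define

$$P_1=\{\zeta:v\ge0\},\qquad P_2=\{\zeta:v_1,\dots,v_4\ge0,\ \sigma\ge4\}.$$

The map $\zeta\mapsto v$ identifies $P_1$ with the standard simplex in $\mathbb R^5$.

For $i=1,\dots,15$, let $\tau_i=a_{i0}-\sum_{j=1}^4a_{ij}v_j$ be a small generic perturbation of $2+i/16-\sigma$. Squares of affine functions span the 15-dimensional space of polynomials of degree at most two, so generically the $\tau_i^2$ form a basis. We keep the perturbations small enough that $a_{i0}<3$, $a_{ij}\in[0.9,1.1]$ for $j\ge1$, and

$$2-\sigma<\tau_1<\dots<\tau_{15}<3-\sigma\quad\text{on }P_1.$$

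Let $\ell_1,\dots,\ell_{46}$ be the 23 affine functions $v_0,\dots,v_4$, $2-\sigma$, $3-\sigma$, $4-\sigma$, $\tau_1,\dots,\tau_{15}$ and their negatives.

*Lemma 6.1:* For each strictly copositive $5\times5$ matrix $C$, there are $c\in\mathbb R_+^{46}$ and a polynomial $Q$ of degree at most two such that $F=Q-\sum_ic_i(\ell_i^+)^2$ is nonnegative on $\mathbb R^4$, equals $v^TCv$ on $P_1$, and vanishes on $P_2$.

*Proof:* Write $v^TCv=\sum\beta_i\tau_i^2$ and let $F_0=\sum\beta_i(\tau_i^+)^2$. Then $F_0=v^TCv>0$ on $P_1$. All $\tau_i$ are negative on $P_2$, so $F_0=0$ on a neighborhood of $P_2$. Hence, the closure $\mathcal N$ of $\{F_0<0\}$ misses $P_1\cup P_2$. Define

$$\Phi=\sum_{j=1}^4\big((-v_j)^+\big)^2+\sum_{j=0}^3(-1)^j\binom3j\big((\sigma-1-j)^+\big)^2.$$

The second sum is a quadratic B-spline, positive for $1<\sigma<4$ and zero elsewhere. Thus $\Phi\ge0$, with zero set $P_1\cup P_2$.

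At each point of $\mathcal N$ some $\tau_i$ is nonnegative, so $0.9\sum_{j\ge1}v_j^+\le3+1.1\sum_{j\ge1}(-v_j)^+$. Therefore, $\Phi$ is positive and grows quadratically on $\mathcal N$, and $|F_0|/\Phi$ is bounded there. It follows that $F=F_0+\kappa\Phi\ge0$ for large $\kappa$.

This $F$ is a linear combination of the $(\ell_i^+)^2$. To obtain the stated form, rewrite each term with a positive coefficient using $(\ell^+)^2=\ell^2-((-\ell)^+)^2$. ■

Next, take a centered regular simplex in $\mathbb R^4$ whose five vertices have norm 2. Rotate it generically, so that the $\ell_i$ take distinct values at each vertex. The vertices lie in the interior of $P_2$, and a uniformly random vertex $\zeta_*$ is isotropic.

For $z\in P_1$, place a small mass $p_z>0$ at $z$. Spread the remaining mass equally over the vertices, and move them by an affine map close to the identity so that the resulting vector $\zeta_z$ is isotropic. For small $p_z$, each vertex moves by less than 1, stays in $P_2$, and keeps the order and signs of the $\ell_i$. We call $\zeta_*$ and the $\zeta_z$ *test vectors*.

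Let $\bar Q$ be the common expectation of $Q$ under all isotropic laws. Lemma 6.1 gives

$$\bar Q-\sum_ic_i\,\mathbb E\big(\ell_i(\zeta)^+\big)^2=\begin{cases}p_z\,v(z)^TCv(z),&\zeta=\zeta_z,\\0,&\zeta=\zeta_*.\end{cases}\tag{11}$$

Let $\mathcal I$ be the family of sets $\{i:\ell_i(\zeta)>\theta\}$, where $\theta\ge0$ and $\zeta$ is a value of a test vector. On $P_1$, only the first 23 listed functions can be positive. Eighteen of them have a fixed order and are at least 1, while the five $v_j$ are at most 1. So $P_1$ contributes at most $19+31=50$ sets, including the empty set. Each vertex contributes at most 23 more. Hence $|\mathcal I|\le165$.

### B. Proof of Theorem 6.1

1) *The averaged hinge.* Let $\omega(x)=\mathbb E(Tx-1)^+$. This nondecreasing function vanishes for $x\le1$ and equals $\gamma x-1+(1-\gamma)x^{-\alpha}$ for $x\ge1$. Since $\omega'(1)=0$ and $\omega''(x)=\alpha x^{-\alpha-2}$ for $x>1$,

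$$0\le\frac{2\omega(1+\delta x)}{\alpha\delta^2}\le(x^+)^2,\qquad\lim_{\delta\downarrow0}\frac{2\omega(1+\delta x)}{\alpha\delta^2}=(x^+)^2.\tag{12}$$

For $x_-\in[-1,0)$, let $c_0=\max_{x\ge1}\omega(x)/(x-x_-)^2$, attained at some $x_+>1$. Then

$$\Delta(x)=c_0(x-x_-)^2-\omega(x)\ge0.$$

Its only zeros are $x_-$ and $x_+$, because $\Delta'''>0$ on $(1,\infty)$ excludes two double zeros there. Also $\omega(2)/9\le c_0\le1/x_+$, so $x_+$ stays bounded as $x_-\uparrow0$. Fix $x_-$ such that $\nu=-x_-x_+\le\epsilon/93$. The mean-zero law on $\{x_-,x_+\}$ has variance $\nu$. Let $\pi$ be its mass at $x_+$.

2) *The loss.* As $k\ge6$, there is a matrix $E$ with five orthonormal columns orthogonal to $\Lambda^{-1}\mu$. By (3), $\gamma E^T\Lambda^{-1}\xi=TE^TW$. After rescaling coordinates, Lemma 3.1 gives a linear image of $\xi$ whose possible laws are exactly those of $(TX,TY)$. Here $(X,Y)\in\mathbb R\times\mathbb R^4$ is independent of $T$, with mean zero and covariance $\operatorname{diag}(\nu,\pi I)$. Call such pairs *admissible*.

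For $K,\delta>0$ and $c\in\mathbb R_+^{46}$, put $\kappa_\delta=2/(\alpha\pi\delta^2)$ and

$$g_i=(1+\delta\ell_i(0))X/x_++\delta\,\nabla\ell_i^TY,$$

$$H=\max\Big\{0,\ \max_{I\in\mathcal I}\Big[K(TX-1)+\kappa_\delta\sum_{i\in I}c_i(Tg_i-1)\Big]\Big\}.$$

The loss $H$ is a maximum of at most 166 affine functions of $\xi$, with coefficients affine in $c$. Moreover,

$$0\le H\le\bar H:=K(TX-1)^++\kappa_\delta\sum_ic_i(Tg_i-1)^+.$$

From now on, $\delta$ is small enough that, for all $i$, we have $\mathbb Eg_i^2\le2\nu$, $\delta|\ell_i(0)|\le1$, and $1+\delta\ell_i(\zeta)\le x_+$ for all test vectors $\zeta$. Chebyshev's inequality gives $\mathbb P(H>0)\le93\nu\le\epsilon$. By (2), $\mathrm{CVaR}_\epsilon(H)=\mathbb EH/\epsilon$. Define

$$G_{K,\delta}(c)=\sup_{\mathcal P}\mathbb EH-Kc_0(\nu+x_-^2).$$

Since CVaR commutes with adding constants, the epigraph of $G_{K,\delta}$ is the intersection of $\{c\ge0\}$ with an affine preimage of $\mathcal C_J$, repeating rows if necessary. For later use, every admissible pair satisfies $\mathbb E\omega(X)=c_0(\nu+x_-^2)-\mathbb E\Delta(X)$.

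3) *A lower bound.* Given a test vector $\zeta$, let $(X,Y)=(x_+,\zeta)$ with probability $\pi$, and $(X,Y)=(x_-,0)$ otherwise. This pair is admissible.

On $\{X=x_-\}$ we have $\bar H=0$. On $\{X=x_+\}$ we have $g_i=1+\delta\ell_i(\zeta)\le X$. There, $\{i:Tg_i>1\}$ belongs to $\mathcal I$ and is empty unless $TX>1$. Hence $H=\bar H$, and for all $c\ge0$,

$$G_{K,\delta}(c)\ge\varphi_\delta(c,\zeta):=\frac2{\alpha\delta^2}\sum_ic_i\,\mathbb E\omega(1+\delta\ell_i(\zeta))\ge0.\tag{13}$$

4) *An upper bound.* For $(c,Q)$ as in Lemma 6.1 and fixed $\delta$, we claim that

$$\limsup_{K\to\infty}G_{K,\delta}(c)\le\bar Q.\tag{14}$$

Let $f=\kappa_\delta\sum_ic_i\omega(g_i)$, a continuous function of $(X,Y)$ with at most linear growth. Since $H\le\bar H$, we have $G_{K,\delta}(c)\le\sup(\mathbb Ef-K\,\mathbb E\Delta(X))$ over admissible pairs. This supremum is nonnegative and $\mathbb Ef$ is bounded. Thus, along any sequence $K\to\infty$, pairs within $1/K$ of the supremum satisfy $\mathbb E\Delta(X)\to0$.

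Their second moments are bounded, so a subsequence converges in law, and the means and $\mathbb Ef$ converge with it. By Fatou's lemma, the limit $(X,Y)$ has $\mathbb E\Delta(X)=0$ and second moment matrix at most $\operatorname{diag}(\nu,\pi I)$. Hence, $X$ has the two-point law of step 1 and $\mathbb EX^2=\nu$. A positive semidefinite matrix with a zero diagonal entry has a zero row, so $\mathbb E[XY]=0$. Together with $\mathbb EY=0$, this gives $\mathbb E[Y\mid X]=0$.

Let $Q_2$ be the homogeneous quadratic part of $Q$. Scaling the argument of $F\ge0$ to infinity gives $Q_2(Y)\ge\sum_ic_i((\nabla\ell_i^TY)^+)^2\ge0$. By (12), $f\le Q(Y)/\pi$ on $\{X=x_+\}$. On $\{X=x_-\}$ we have $g_i\le1+\delta\nabla\ell_i^TY$, so $f\le Q_2(Y)/\pi$. Consequently,

$$\mathbb Ef\le Q(0)+\mathbb EQ_2(Y)/\pi\le\bar Q,$$

which proves (14).

5) *Factorization.* Suppose that $\mathcal C_J$ has a conic formulation. By step 2, each epigraph $\{(c,t):c\ge0,\ t\ge G_{K,\delta}(c)\}$ is described by linear equations in $(c,t)$ and one matrix $A\succeq0$, whose order is independent of $K$ and $\delta$.

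We use the factorization argument of [16]. Restrict $A$ to the smallest face of the semidefinite cone containing all its feasible values, so that strict feasibility holds. By duality, every affine function that is nonnegative on the epigraph equals $\langle A,B\rangle+\beta$ on feasible triples $(c,t,A)$, for some $B\succeq0$ and $\beta\ge0$. We absorb $\beta$ by increasing the order by one. By (13), this applies to $t-\varphi_\delta(c,\zeta)$.

Choose a dense sequence $(C_i)$ of strictly copositive matrices, with data $(c^i,Q^i)$ from Lemma 6.1, and a dense sequence $(z_j)$ in $P_1$. Let $\delta_n\downarrow0$. By (14), we can choose $K_n$ such that $G_n=G_{K_n,\delta_n}$ satisfies $G_n(c^i)\le\bar Q^i+1/n$ for $i\le n$. Equations (11)–(13) with $\zeta_*$ then give $G_n(c^i)\to\bar Q^i$. We obtain positive semidefinite matrices $A_i^n,B_j^n$ of a fixed order with

$$\langle A_i^n,B_j^n\rangle=G_n(c^i)-\varphi_{\delta_n}(c^i,\zeta_{z_j})\ \longrightarrow\ p_{z_j}v(z_j)^TC_iv(z_j).\tag{15}$$

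6) *Passing to the limit.* We normalize the factors as in [19]. Apply a congruence to the $B_j^n$, and the inverse adjoint congruence to the $A_i^n$, so that $\sum_{j\le n}2^{-j}B_j^n$ is an orthogonal projector. Then compress each $A_i^n$ to its range. For $i,j\le n$ the inner products are unchanged, and

$$B_j^n\preceq2^jI,\qquad\operatorname{Tr}A_i^n=\sum_{j\le n}2^{-j}\langle A_i^n,B_j^n\rangle\le\bar Q^i+1.$$

Along a diagonal subsequence, the factors converge to limits $A_i,B_j\succeq0$. Consider

$$\mathcal D=\{C:\exists A\succeq0,\ \ p_{z_j}v(z_j)^TCv(z_j)=\langle A,B_j\rangle\ \text{ for all }j\}.$$

The equations define a subspace of a finite-dimensional space, so finitely many suffice and $\mathcal D$ has a conic formulation. Every matrix in $\mathcal D$ is copositive, because the $v(z_j)$ are dense in the simplex. By (15), $\mathcal D$ contains every $C_i$. Its closure is therefore the $5\times5$ copositive cone, contradicting the two facts quoted from [10] and [18]. ■

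## VII. Case Study

We evaluate the up-reserve requirement analytically for $\alpha=1$, $\mu=0$, and $\epsilon\le1/2$. Here $M(u,w)=u+\sqrt{uw}$, and (10) becomes

$$\rho(u)^2=u^2\big(\epsilon(2-\epsilon)-u\big)/\epsilon^2\qquad(u\ge\epsilon).$$

The maximum of $\rho$ is at $u=2\epsilon(2-\epsilon)/3$. Since $\Lambda^2=3S/4$,

$$\mathcal R(y)=\frac{(2-\epsilon)^{3/2}}{3\sqrt\epsilon}\sqrt{y^TSy}.$$

As in [1], take $\epsilon=0.05$ and two uncorrelated forecast errors with standard deviation 10 MW. Generator $i$ needs up-reserve capacity $d_i\mathcal R(-\mathbf 1)$, so the total requirement is $\mathcal R(-\mathbf 1)$. The other rows below follow from the moment-only bound of $\sqrt{(1-\epsilon)/\epsilon}$ standard deviations [3], which the conservative approximation applies at level $2\epsilon$.

| Model | Multiple of the standard deviation | Reserve (MW) |
|---|---|---|
| Conservative SDP [1, Thm. 5.1] | $3\sqrt3\approx5.196$ | 73.5 |
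| Moments only | $\sqrt{19}\approx4.359$ | 61.6 |
| Exact constraint (9) | $\approx4.059$ | 57.4 |
| Relaxed SDP [1, Thm. 5.2] | $\sqrt{57}/2\approx3.775$ | 53.4 |

In this example, the conservative approximation schedules 28% more reserve than necessary, and the relaxed one schedules 7% too little.

## VIII. Conclusions and Future Work

For nondegenerate moments and rational $\alpha=a/b$, we gave an exact SOC reformulation of the individual DR-CVaR constraint of size $O(k+\log(a+b))$. When $k\ge2$ and the mean differs from the mode, this order is optimal for $a/b$ in lowest terms, and rationality is necessary for any exact SDP. When $k\ge6$, joint constraints on at least 166 rows have no exact SDP for any $\alpha$.

We have not optimized the constants 6 and 166, and our results do not settle $2\le J\le165$ for rational $\alpha$. The negative results concern general coefficients, so structured cases, such as two-sided line limits, may still admit exact formulations.

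## References

[1] B. Li, R. Jiang, and J. L. Mathieu, "Distributionally robust risk-constrained optimal power flow using moment and unimodality information," *Proc. IEEE CDC*, 2016.

[2] A. Shapiro, D. Dentcheva, and A. Ruszczyński, *Lectures on Stochastic Programming*, SIAM, 2009.

[3] S. Zymler, D. Kuhn, and B. Rustem, "Distributionally robust joint chance constraints with second-order moment information," *Math. Program.*, 137:167–198, 2013.

[4] B. Li, R. Jiang, and J. L. Mathieu, "Ambiguous risk constraints with moment and unimodality information," *Math. Program.*, 173:151–192, 2019.

[5] B. Li, R. Jiang, and J. L. Mathieu, "The value of including unimodality information in distributionally robust optimal power flow," arXiv:1811.10217.

[6] B. Van Parys, P. Goulart, and M. Morari, "Distributionally robust expectation inequalities for structured distributions," *Math. Program.*, 173:251–280, 2019.

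[7] C. Bernard, R. Kazzi, and S. Vanduffel, "Range Value-at-Risk bounds for unimodal distributions under partial information," *Insurance Math. Econom.*, 94, 2020.

[8] P. Liu, S. Vanduffel, Y. Xia, and J. Yao, "Robust distortion risk metrics with Wasserstein and unimodal constraints," arXiv:2511.08662.

[9] C. Scheiderer, "Second-order cone representation for convex sets in the plane," *SIAM J. Appl. Algebra Geom.*, 5, 2021.

[10] M. Bodirsky, M. Kummer, and A. Thom, "Spectrahedral shadows and completely positive maps on real closed fields," arXiv:2206.06312.

[11] R. A. Olshen and L. J. Savage, "A generalized unimodality," *J. Appl. Probab.*, 7, 1970.

[12] I. Popescu, "Robust mean-covariance solutions for stochastic optimization," *Oper. Res.*, 55, 2007.

[13] B. C. Carlson, "The logarithmic mean," *Amer. Math. Monthly*, 79, 1972.

[14] A. Ben-Tal and A. Nemirovski, *Lectures on Modern Convex Optimization*, SIAM, 2001.

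[15] J. Wang, "Weighted geometric mean, minimum mediated set, and optimal simple second-order cone representation," arXiv:2206.05924.

[16] J. Gouveia, P. A. Parrilo, and R. R. Thomas, "Lifts of convex sets and cone factorizations," *Math. Oper. Res.*, 38, 2013.

[17] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.

[18] J. Gouveia and T. Netzer, "Positive polynomials and projections of spectrahedra," *SIAM J. Optim.*, 21, 2011.

[19] H. Fawzi, J. Gouveia, P. A. Parrilo, R. Z. Robinson, and R. R. Thomas, "Positive semidefinite rank," *Math. Program.*, 153, 2015.
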